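\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assum}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\PT}[1]{\mathcal{P}_{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\vx}{\boldsymbol{x}}
\DeclareMathOperator{\tr}{tr}

\title{A Short Convergence Proof for Decentralized Weakly Convex\\
Optimization Over the Stiefel Manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the global convergence theorem of Wang, Hu,
Chen, Deng, and So for the decentralized Riemannian subgradient method (DRSM).
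It rests on two one-step inequalities: one for the diameter of the agents, and
one for their mean squared distance to a common point. Proximal smoothness,
regularity of the proximal mapping, and the existing theory of consensus on
manifolds are not needed. The hypotheses are weaker than the original ones, and
the resulting iteration complexity is $\calO(\varepsilon^{-2})$. The same two
inequalities also yield the local linear convergence theorem under sharpness.
\end{abstract}

\section{Introduction}
When the data of an orthogonality-constrained problem are spread over a
network, the agents must decrease the objective and agree on a solution at the
same time. We study this task for the problem
\begin{equation}\label{eq:problem}
\min_{x\in\M}\ f(x):=\frac1n\sum_{i=1}^n f_i(x),\qquad
\M:=\{x\in\R^{d\times r}:x^\top x=I_r\}.
\end{equation}
Agent $i\in[n]:=\{1,\dots,n\}$ knows only $f_i:\R^{d\times r}\to\R$, which is
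$\rho$-weakly convex, meaning that $f_i+\frac\rho2\|\cdot\|_F^2$ is convex. It
keeps its own point $x_i\in\M$ and communicates through a matrix $W$ of the
following kind.

\begin{assum}\label{as:W}
The matrix $W\in\R^{n\times n}$ is symmetric and doubly stochastic, and its
second-largest singular value $\sigma_2$ is less than $1$.
\end{assum}

\citet{wang2023} introduced the decentralized Riemannian subgradient method
(DRSM) for \eqref{eq:problem}. Their main result, Theorem~4.7, shows that the
Moreau envelope of $f$ converges along the iterates and bounds the associated
stationarity measure. Their Theorem~5.5 gives a linear rate near an isolated
sharp minimum. Our aim is a simpler proof of the first theorem. The second
comes out of the same estimates.

\subsection{Related work}
The original proof has two main ingredients. One is Lipschitz continuity of the
proximal mapping on $\M$, derived from the theory of proximally smooth sets
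\citep{davis2020}. It is needed because each agent is compared with its own
proximal point, following the Euclidean analysis of \citet{chen2021c}. The other
is a consensus bound. This invokes the contraction theorem of \citet{chen2021b},
which rests on a Riemannian restricted secant inequality. It also invokes
several estimates of \citet{chen2021a} to keep the agents in two neighborhoods
of their moving mean. Table~\ref{tab} shows what replaces these ingredients.

Among later works, \citet{deng2023} and \citet{hu2023} treat consensus on compact
submanifolds through proximal smoothness. \citet{hu2024} give a short consensus
argument that needs only one communication round. It requires the sum of the
squared deviations from the mean to be below a constant, so for large $n$ it
does not cover the initial points allowed here. \citet{zhao2025} extend DRSM to
stochastic models on compact submanifolds. They use a curvature-dependent normal
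inequality, a local Lipschitz property of the projection, and a stronger mixing
condition.

\begin{table}[t]
\centering\small
\caption{Ingredients of the two proofs of global convergence.}\label{tab}
\vspace{1mm}
\begin{tabular}{|l|l|l|}
\hline
Step & \citet{wang2023} & This paper\\ \hline
Consensus rate & imported contraction theorem & one recursion for the diameter\\
Invariant region & two norms and drift of the mean & the same recursion\\
Descent & one proximal point per agent & one common proximal point\\
Proximal mapping & single-valued and Lipschitz & any minimizer\\ \hline
\end{tabular}
\end{table}

Several of our tools are borrowed. The Moreau envelope argument is that of
\citet{davis2019}, carried to $\M$ by \citet{li2021}. The latter paper also
contains Lemma~\ref{lem:subgrad} and the observation behind
Lemma~\ref{lem:retr}. Identity \eqref{eq:tangent} and a dimension-dependent
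relative of Lemma~\ref{lem:mean} appear in \citet{chen2021b}. Tracking the
induced mean, and the cancellation of the consensus directions up to second
order, are used for smooth problems by \citet{chen2021a}. Contraction of the
diameter by a stochastic matrix goes back to \citet{dobrushin1956}, and diameter
estimates are standard for continuous-time Kuramoto models on $\M$
\citep{ha2022,kim2024}.

\subsection{Our contributions}
We make two changes to the analysis. First, we compare the agents with each
other instead of with their mean. The polar retraction is nonexpansive even
across different base points, so the diameter obeys a scalar recursion that
gives invariance and contraction at once (Lemma~\ref{lem:consensus}). Second, we
compare all agents with a single point (Lemma~\ref{lem:step}), so that two
proximal points never have to be compared. Choosing this point to be a proximal
point of the mean proves global convergence (Theorem~\ref{thm:main}). Choosing
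it to be a sharp minimum proves linear convergence (Theorem~\ref{thm:sharp}).
Remarks~\ref{rem:params}, \ref{rem:main}, and \ref{rem:sharp} verify that these
results contain the original theorems. Beyond textbook linear algebra and
convexity, everything we use is proved below.

\section{Preliminaries}
\subsection{Notation}
From now on $\|\cdot\|$ is the Frobenius norm and $\ip xy=\tr(x^\top y)$. The
tangent space at $x\in\M$ is ${\rm T}_x\M=\{\xi:x^\top\xi+\xi^\top x=0\}$, with
orthogonal projection $\PT{x}(v)=v-\frac12x(x^\top v+v^\top x)$. For $x,y\in\M$
and symmetric $S\succeq0$, we have $\PT{x}(x)=0$ and
\begin{align}
\PT{x}(y-x)&=y-x+\tfrac12\,x(y-x)^\top(y-x),\label{eq:tangent}\\
|\ip{xS}{y}|&\le\tr S=\ip{xS}{x}.\label{eq:trace}
\end{align}
The first relation follows from $x^\top x=y^\top y=I_r$. For the second,
diagonalize $S$ and note that $x$ and $y$ map unit vectors to unit vectors.

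\subsection{Subdifferential}
Let $L>0$ be a common Lipschitz constant of the $f_i$ on a bounded open convex
set containing $\M$, and put
\[
\ell:=\rho+L .
\]
For $x\in\M$, every $v\in\partial f_i(x)$ satisfies $\|v\|\le L$ and
$f_i(y)\ge f_i(x)+\ip v{y-x}-\frac\rho2\|y-x\|^2$ for all $y$. The Riemannian
subdifferential is $\partial_\calR f_i(x)=\PT{x}(\partial f_i(x))$.

\begin{lem}[{\citealp[Theorem~1]{li2021}}]\label{lem:subgrad}
If $x,y\in\M$ and $g\in\partial_\calR f_i(x)$, then $\|g\|\le L$ and
$\ip g{y-x}\le f_i(y)-f_i(x)+\frac\ell2\|y-x\|^2$.
\end{lem}
\begin{proof}
Write $g=\PT{x}(v)$ with $v\in\partial f_i(x)$, so $\|g\|\le L$. By
\eqref{eq:tangent},
$\ip g{y-x}=\ip v{\PT{x}(y-x)}\le\ip v{y-x}+\frac L2\|y-x\|^2$.
Now apply the subgradient inequality for $v$.
\end{proof}

\subsection{Stationarity measure}
To points $x_1,\dots,x_n\in\M$ with average $\hat x$ we attach
\[
D:=\max_{i,j}\|x_i-x_j\|,\qquad
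E(y):=\frac1n\sum_{i=1}^n\|x_i-y\|^2=2r-2\ip{\hat x}y\quad(y\in\M).
\]
Their induced arithmetic mean $\bar x$ is a minimizer of $E$ on $\M$, that is,
an orthonormal factor in a polar decomposition $\hat x=\bar xH$ with
$H\succeq0$. It represents the agents up to a second-order error.

\begin{lem}\label{lem:mean}
For all $y\in\M$, we have
$\bigl|E(y)-\|\bar x-y\|^2\bigr|\le E(\bar x)\le D^2$.
\end{lem}
\begin{proof}
The spectral norm of $\hat x$ is at most $1$, so $I_r-H\succeq0$. By
\eqref{eq:trace}, the absolute value of
$E(y)-\|\bar x-y\|^2=2\ip{\bar x(I_r-H)}y$ is largest at $y=\bar x$. Finally,
$E(\bar x)\le E(x_1)\le D^2$.
\end{proof}

For $\lambda>0$ and $x\in\M$, the Moreau envelope is
\[
f_\lambda(x):=\min_{y\in\M}\Bigl\{f(y)+\frac1{2\lambda}\|y-x\|^2\Bigr\},
\]
and $P_{\lambda f}(x)$ denotes an arbitrary minimizer. As a minimum of uniformly
Lipschitz functions, $f_\lambda$ is Lipschitz on $\M$. Also $f_\lambda\le f$ and
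$\min_\M f_\lambda=\min_\M f=:f^*$. Following \citet{wang2023}, we call
$\vx=(x_1,\dots,x_n)$ \emph{$\varepsilon$-stationary} if
$E(\bar x)\le\varepsilon$ and
$\lambda^{-2}\|\bar x-P_{\lambda f}(\bar x)\|^2\le\varepsilon$.

\subsection{Polar retraction}
For $\xi\in{\rm T}_x\M$, let $\calR_x(\xi):=(x+\xi)(I_r+\xi^\top\xi)^{-1/2}$.
\citet[proof of Lemma~1]{li2021} observed that this is the projection of $x+\xi$
onto the convex hull of $\M$. We need the following consequence, which we prove
directly.

\begin{lem}\label{lem:retr}
If $x,x'\in\M$, $\xi\in{\rm T}_x\M$, and $\xi'\in{\rm T}_{x'}\M$, then
\[
\|\calR_x(\xi)-\calR_{x'}(\xi')\|\le\|(x+\xi)-(x'+\xi')\|.
\]
\end{lem}
\begin{proof}
Put $z=x+\xi$ and $u=\calR_x(\xi)\in\M$, and define $z',u'$ likewise. Then
$z-u=uS$ with $S=(I_r+\xi^\top\xi)^{1/2}-I_r\succeq0$, so
$\ip{z-u}{u-u'}\ge0$ by \eqref{eq:trace}. Adding the symmetric inequality
$\ip{z'-u'}{u'-u}\ge0$ gives
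$\|u-u'\|^2\le\ip{z-z'}{u-u'}\le\|z-z'\|\,\|u-u'\|$.
\end{proof}

\section{Decentralized Riemannian Subgradient Method}
Let $A:=W^t$ for an integer $t\ge1$. For $k\ge0$ and $i\in[n]$, DRSM picks any
$g_{i,k}\in\partial_\calR f_i(x_{i,k})$ and sets
\begin{equation}\tag{DRSM}
x_{i,k+1}=\calR_{x_{i,k}}(\alpha c_{i,k}-\beta_kg_{i,k}),\qquad
c_{i,k}:=\PT{x_{i,k}}\Bigl(\sum_{j=1}^nA_{ij}x_{j,k}\Bigr).
\end{equation}
We write $D_k$, $E_k$, and $\bar x_k$ for the quantities attached to
$\vx_k=(x_{1,k},\dots,x_{n,k})$. Assumption~\ref{as:W} and the next assumption
are in force throughout.

\begin{assum}\label{as:params}
The parameters and the initial point satisfy
\[
\sigma_2^t\le\frac1{2\sqrt n},\qquad 0<\alpha\le1,\qquad
0<\beta_k\le\frac{\alpha}{50L},\qquad D_0\le\frac13 .
\]
\end{assum}

\begin{rem}\label{rem:params}
The setting of \citet[Fact~2.4, Algorithm~1, Lemma~4.6]{wang2023} is a special
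case. It has the same condition on $t$. Among its other requirements are
\[
\max_i\|x_{i,0}-\bar x_0\|\le\frac16,\qquad
\beta_k\le\frac{\alpha}{150\sqrt r\,L},\qquad
\alpha\le\min\Bigl\{1,\frac{2\nu}{L_t}\Bigr\},
\]
where $\nu\in[0,1]$ and $L_t=1-\lambda_{\min}(A)\le\frac32$.\footnote{The bound on
$\beta_k$ enters their Theorem~4.7 through their Lemma~4.6, and some such bound
is necessary. On the unit circle take $f_1(u,v)=h(u,v)-v$ and
$f_2(u,v)=h(u,v)+v$, where $h\ge0$ is a narrow smooth bump peaking at $(0,1)$.
A suitable large $\beta_0$ sends two nearby agents $(\cos\phi,\pm\sin\phi)$ to
$(0,\pm1)$. They stay there forever, with different values of $f_\lambda$.}
Their estimates are expressed through
$\rho_t=\sqrt{1-2(1-\nu)\alpha\gamma_t}$, for a certain $\gamma_t\in(0,L_t]$.
With $s:=\alpha L_t\le2\nu$ we get $\rho_t^2\ge1-(2-s)s=(1-s)^2$, and hence
\begin{equation}\label{eq:rhot}
1-\rho_t\le s\le\tfrac32\alpha .
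\end{equation}
So a bound in terms of $1/\alpha$ implies one in terms of $1/(1-\rho_t)$.
\end{rem}

\section{Global Convergence}
In one-step computations we omit the index $k$ and write $x_i^+$ for
$x_{i,k+1}$. Since $c_i=\sum_jA_{ij}\PT{x_i}(x_j-x_i)$, we have $\|c_i\|\le D$,
and \eqref{eq:tangent} gives
\begin{equation}\label{eq:c}
c_i=\sum_jA_{ij}x_j-x_i+\tfrac12x_iS_i,\qquad \|x_iS_i\|\le\tr S_i\le D^2,
\end{equation}
where $S_i:=\sum_jA_{ij}(x_j-x_i)^\top(x_j-x_i)\succeq0$. Both of our
inequalities come from \eqref{eq:c}: the first by subtracting two agents, the
second by averaging over all of them.

\begin{assum}[Diminishing stepsizes]\label{as:steps}
We have $\beta_k\to0$, $\beta_{k+1}/\beta_k\to1$, and $\sum_k\beta_k=\infty$.
\end{assum}

\begin{lem}[Consensus error]\label{lem:consensus}
For all $k\ge0$, we have $D_k\le\frac13$ and
\begin{equation}\label{eq:diam}
D_{k+1}\le\bigl(1-\tfrac35\alpha+\alpha D_k\bigr)D_k+2L\beta_k
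\le\bigl(1-\tfrac14\alpha\bigr)D_k+2L\beta_k .
\end{equation}
Under Assumption~\ref{as:steps}, $\limsup_kD_k/\beta_k\le8L/\alpha$.
\end{lem}
\begin{proof}
Fix $i\ne j$. The difference of rows $i$ and $j$ of $A$ is the image under $A$
of a zero-sum vector of length $\sqrt2$. Its $\ell_1$-norm is therefore at most
$\sqrt{2n}\,\sigma_2^t<\frac45$, and its positive and negative parts have the
same mass $\tau<\frac25$. Thus $\sum_m(A_{im}-A_{jm})x_m$ is $\tau$ times the
difference of two convex combinations of the agents, and its norm is at most
$\frac25D$. By Lemma~\ref{lem:retr} and \eqref{eq:c},
\begin{align*}
\|x_i^+-x_j^+\|
&\le\Bigl\|(1-\alpha)(x_i-x_j)+\alpha\sum_m(A_{im}-A_{jm})x_m
 +\frac\alpha2(x_iS_i-x_jS_j)-\beta(g_i-g_j)\Bigr\|\\
&\le(1-\alpha)D+\tfrac25\alpha D+\alpha D^2+2L\beta .
\end{align*}
This is the first inequality in \eqref{eq:diam}. If $D_k\le\frac13$, the second
follows and gives $D_{k+1}\le\frac13-\frac\alpha{12}+\frac\alpha{25}\le\frac13$,
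so both hold for all $k$ by induction.

The ratios $u_k:=D_k/\beta_k$ satisfy
$u_{k+1}\le\frac{\beta_k}{\beta_{k+1}}\bigl((1-\frac\alpha4)u_k+2L\bigr)$.
Under Assumption~\ref{as:steps} the coefficient of $u_k$ tends to
$1-\frac\alpha4<1$. Hence $u:=\limsup_ku_k$ is finite and satisfies
$u\le(1-\frac\alpha4)u+2L$.
\end{proof}

The next lemma is the usual inequality of the centralized subgradient method,
with $E_k$ in place of the squared distance. Its error is measured by
\[
\eta_k:=D_k+L\beta_k/\alpha .
\]

\begin{lem}[Distance to a common point]\label{lem:step}
For all $y,w\in\M$ with $E_k(w)\le D_k^2$,
\begin{equation}\label{eq:step}
E_{k+1}(y)\le(1+\ell\beta_k)E_k(y)-2\beta_k\bigl(f(w)-f(y)\bigr)+2\alpha\eta_k^2 .
\end{equation}
\end{lem}
\begin{proof}
Apply Lemma~\ref{lem:retr} with $x'=y$ and $\xi'=0$, and expand the square.
Since $\ip{c_i}{x_i}=0$ and $\|\alpha c_i-\beta g_i\|\le\alpha\eta$,
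\[
\|x_i^+-y\|^2\le\|x_i-y\|^2-2\alpha\ip{c_i}y+2\beta\ip{g_i}{y-x_i}+\alpha^2\eta^2 .
\]
We average this over $i$. The columns of $A$ sum to one, so
$\sum_ic_i=\frac12\sum_ix_iS_i$ by \eqref{eq:c}. By \eqref{eq:trace}, the second
term on the right thus averages to at most $\alpha D^2$. Next,
$\frac1n\sum_if_i(x_i)\ge f(w)-L\sqrt{E(w)}\ge f(w)-LD$. By
Lemma~\ref{lem:subgrad}, the third term thus averages to at most
$2\beta(f(y)-f(w)+LD)+\ell\beta E(y)$. The errors add up to
$\alpha D^2+2L\beta D+\alpha^2\eta^2\le2\alpha\eta^2$.
\end{proof}

\begin{thm}[Iteration complexity]\label{thm:main}
Let Assumption~\ref{as:steps} hold, and let $0<\lambda<1/\ell$.
\begin{enumerate}
\item[(i)] If $\sum_k\beta_k^2<\infty$, then $f_\lambda(\bar x_k)$ and
$f_\lambda(x_{i,k})$, $i\in[n]$, converge to one and the same limit.
\item[(ii)] There is a sequence $a_k=\calO(L^2\beta_k^2/\alpha^2)$ such that,
for every $K\ge0$,
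\begin{equation}\label{eq:main}
\min_{0\le k\le K}\|\bar x_k-P_{\lambda f}(\bar x_k)\|^2
\le\frac{2\lambda^2}{(1-\lambda\ell)^2}\cdot
\frac{\frac1n\sum_{i=1}^nf_\lambda(x_{i,0})-f^*+\sum_{k=0}^Ka_k}
{\sum_{k=0}^K\beta_k}.
\end{equation}
Explicitly, with $b_k:=(7+\ell\beta_k)\eta_k^2/(2\lambda)$, one can take
$a_0=b_0+D_0^2/(2\lambda^2\ell)$ and $a_k=b_k$ for $k\ge1$.
\end{enumerate}
\end{thm}
\begin{proof}
Lemma~\ref{lem:consensus} gives $\limsup_k\eta_k/\beta_k\le9L/\alpha$, so $a_k$
and $b_k$ have the stated order. It also gives $D_{k+1}\le2\eta_k$.

Put $\theta:=1-\lambda\ell\in(0,1)$, $y:=P_{\lambda f}(\bar x_k)$, and
$p_k:=\|\bar x_k-y\|$. From $f_\lambda(\bar x_k)\le f(\bar x_k)$ we get
$f(\bar x_k)-f(y)\ge p_k^2/(2\lambda)$. Use \eqref{eq:step} with $w=\bar x_k$,
and Lemma~\ref{lem:mean} at times $k$ and $k+1$:
\begin{align*}
\|\bar x_{k+1}-y\|^2
&\le(1+\ell\beta_k)(p_k^2+D_k^2)-\frac{\beta_k}\lambda p_k^2
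 +2\alpha\eta_k^2+D_{k+1}^2\\
&\le p_k^2-\frac{\theta\beta_k}\lambda p_k^2+2\lambda b_k .
\end{align*}
Dividing by $2\lambda$ and adding $f(y)$, we obtain
\begin{equation}\label{eq:descent}
f_\lambda(\bar x_{k+1})\le f_\lambda(\bar x_k)
-\frac{\theta}{2\lambda^2}\beta_kp_k^2+b_k .
\end{equation}

(i) Here $\sum_kb_k<\infty$. The sequence $f_\lambda(\bar x_k)+\sum_{m\ge k}b_m$
is nonincreasing and bounded below, so $f_\lambda(\bar x_k)$ converges. Each
$f_\lambda(x_{i,k})$ has the same limit, because $f_\lambda$ is Lipschitz and
$\|x_{i,k}-\bar x_k\|^2\le nD_k^2\to0$.

(ii) Sum \eqref{eq:descent} and multiply by $\theta$:
\begin{equation}\label{eq:sum}
\frac{\theta^2}{2\lambda^2}\sum_{k=0}^K\beta_kp_k^2
\le\theta\bigl(f_\lambda(\bar x_0)-f^*\bigr)+\sum_{k=0}^Kb_k .
\end{equation}
It remains to pass from $\bar x_0$ to the points $x_{i,0}$. For $z\in\M$,
Young's inequality gives
$\theta\|\bar x_0-z\|^2\le\|x_{i,0}-z\|^2+\|x_{i,0}-\bar x_0\|^2/(1-\theta)$.
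Divide by $2\lambda$, add the inequality $\theta(f(z)-f^*)\le f(z)-f^*$, and
minimize over $z$. This yields
\[
\theta\bigl(f_\lambda(\bar x_0)-f^*\bigr)
\le f_\lambda(x_{i,0})-f^*+\frac{\|x_{i,0}-\bar x_0\|^2}{2\lambda^2\ell}.
\]
Averaging over $i$, using $E_0(\bar x_0)\le D_0^2$, and substituting in
\eqref{eq:sum} proves \eqref{eq:main}.
\end{proof}

\begin{cor}\label{cor}
In the setting of Theorem~\ref{thm:main}, let $\beta_k=\Theta(k^{-1/2})$, for
example $\beta_k=\beta_0/\sqrt{k+1}$. Then one of the first
$\calO(\varepsilon^{-2})$ iterates is $\varepsilon$-stationary.
\end{cor}
\begin{proof}
We use the standard device of summing \eqref{eq:descent} only over $K\le k<2K$.
On this range $\sum\beta_k=\Theta(\sqrt K)$ and $\sum b_k=\calO(1)$. As
$f_\lambda$ is bounded on $\M$, some such $k$ has $p_k^2=\calO(K^{-1/2})$. It
also has $E_k(\bar x_k)\le D_k^2=\calO(K^{-1})$.
\end{proof}

\begin{rem}\label{rem:main}
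Theorem~4.7 of \citet{wang2023} concerns nonincreasing stepsizes and the smaller
range $\lambda<\min\{\frac1{\rho+3L},\frac1{2\ell}\}$. Its part (i) is our part
(i). Its part (ii) is the $K\to\infty$ form of \eqref{eq:main} with three
changes, each of which weakens the bound. The leading factor there is
$2\lambda^2/(1-2\lambda\ell)$, which exceeds ours. The numerator has the extra
term $\sum_kL^2\beta_k^2/\lambda$. Finally, $a_k$ is only asserted to be
$\calO(L^2\beta_k^2/(1-\rho_t)^2)$, which follows from \eqref{eq:rhot}.
Corollary~\ref{cor} implies their complexity bound
$\calO(\varepsilon^{-2}\log^2(\varepsilon^{-1}))$.
\end{rem}

\section{Local Linear Convergence Under Sharpness}
The proof of the main theorem is complete. We now apply \eqref{eq:diam} and
\eqref{eq:step} with geometrically diminishing stepsizes, in place of
Assumption~\ref{as:steps}. Let $x^*\in\M$ be an isolated sharp minimum, in the
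sense that for some $\kappa,B>0$,
\begin{equation}\label{eq:sharp}
f(x)-f(x^*)\ge\kappa\|x-x^*\|\qquad\text{for all }x\in\M\text{ with }\|x-x^*\|<B .
\end{equation}
The induction below follows the centralized one of \citet{davis2018}.

\begin{thm}[Local linear convergence]\label{thm:sharp}
Suppose that \eqref{eq:sharp} holds and that all agents start at one point $x_0$
with $\|x_0-x^*\|\le e_0\le B/2$. Let $\beta_k=\mu_0\gamma^k$, where
$0<\mu_0\le\alpha/(50L)$ and
\[
\chi:=2\kappa e_0-\ell e_0^2-50L^2\mu_0/\alpha>0 .
\]
If $1-\frac\alpha{50}\le\gamma<1$ and $\gamma^2\ge1-\mu_0\chi/e_0^2$, then for
all $k\ge0$,
\[
E_k(x^*)\le e_0^2\gamma^{2k}\qquad\text{and}\qquad
\max_i\|x_{i,k}-x^*\|<2e_0\gamma^k .
\]
\end{thm}
\begin{proof}
If $\kappa>L$, then $x^*$ is the only point of $\M$ at distance less than $B$
from $x^*$. In that case $x_0=x^*$, the manifold has dimension zero, and no agent
moves. So assume $\kappa\le L$. Then $\chi>0$ gives $L\mu_0/\alpha<e_0/25$.

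We claim that $D_k\le4L\beta_k/\alpha$. This holds for $k=0$. If it holds for
$k$, then $D_k\le\frac2{25}$, and the first inequality in \eqref{eq:diam} gives
\[
D_{k+1}\le\Bigl(1-\frac{13\alpha}{25}\Bigr)\frac{4L\beta_k}\alpha+2L\beta_k
=\Bigl(1-\frac\alpha{50}\Bigr)\frac{4L\beta_k}\alpha
\le\frac{4L\beta_{k+1}}\alpha .
\]
In particular, $D_k<e_0\gamma^k$ and $\eta_k\le5L\beta_k/\alpha$.

Put $\Delta_k:=\sqrt{E_k(x^*)}$ and suppose that $\Delta_k\le e_0\gamma^k$, as is
true for $k=0$. Some agent is within $\Delta_k$ of $x^*$, so all are within
$\Delta_k+D_k<2e_0\gamma^k\le B$. By \eqref{eq:sharp}, the agent $w$ farthest
from $x^*$ satisfies $f(w)-f(x^*)\ge\kappa\Delta_k$. Hence \eqref{eq:step} gives
\[
\Delta_{k+1}^2\le(1+\ell\mu_0)\Delta_k^2-2\kappa\beta_k\Delta_k
+50L^2\beta_k^2/\alpha .
\]
The right-hand side is convex in $\Delta_k\in[0,e_0\gamma^k]$. At the left
endpoint it is at most $\frac2{25}e_0^2\gamma^{2k}$, and at the right endpoint it
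equals $(e_0^2-\mu_0\chi)\gamma^{2k}$. Both values are at most
$e_0^2\gamma^{2k+2}$, which closes the induction.
\end{proof}

\begin{rem}\label{rem:sharp}
Theorem~5.5 of \citet{wang2023} also uses \eqref{eq:sharp} and a common initial
point. For a constant $\Gamma\ge3$, its hypotheses imply
$\|x_0-x^*\|\le e_0\le B/\Gamma$ and
\[
0<\mu_0<\frac{q(1-\rho_t)^2}{4(a+b)},\qquad
q=\frac{2\kappa e_0}\Gamma-\ell e_0^2,
\]
where $a=2(L+\kappa+sL)L$, $b=(4\sqrt r+2\alpha r)sL^2$, and $s=\alpha L_t$.
Since $a+b\ge(2+6s)L^2$, inequality \eqref{eq:rhot} gives
\[
\frac{50L^2\mu_0}\alpha<50q\cdot\frac s\alpha\cdot\frac s{8+24s}
\le50q\cdot\frac32\cdot\frac3{88}<3q\le2\kappa e_0-\ell e_0^2 .
\]
Thus $\chi>0$, and Theorem~\ref{thm:sharp} applies to $\gamma=\rho_t^\delta$ for
all small $\delta>0$. It gives both of their conclusions, the second with $2$ in
place of $\Gamma$.
\end{rem}

\section{Concluding Remarks}
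Both convergence theorems for DRSM follow from the diameter recursion
\eqref{eq:diam} and the distance inequality \eqref{eq:step}, whose constants do
not involve $n$, $d$, or $r$. The mixing condition $\sigma_2^t\le1/(2\sqrt n)$
enters these two inequalities only through the bound on the $\ell_1$-distance
between two rows of $W^t$. Like the original analysis, ours is specific to the
polar retraction. For other retractions, Lemma~\ref{lem:retr} acquires a
second-order error that would have to be carried through both inequalities.

\end{document}
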